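# Planning with Participation Constraints for Many Competing Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

A principal runs a separate acyclic Markov decision process (MDP) with each of $k$ agents. She can hire only some of them, and each must be willing to continue after every history. Known algorithms for such participation constraints work on the joint state space, which here is exponential in $k$.

We give a fully polynomial randomized approximation scheme for any number of agents. It assumes that each agent observes only his own history, and that each MDP is a *pipeline*: in every state, at most one action leads toward being hired. The hiring limit may be any matroid whose expected rank is efficiently computable, such as $K$ positions with nested quotas. The guarantee is multiplicative, and all participation constraints hold exactly. The scheme rests on a characterization of which single-agent policies can be run together.

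We also show that computing the exact optimum is #P-hard with two agents, and that no such scheme exists when agents observe each other, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. For arbitrary acyclic MDPs and the same hiring limits, we obtain a $(1-1/e)$-approximation.

## 1 Introduction

Consider a firm with a few openings and hundreds of applicants. It puts applicants through rounds of tests, and uses the results to decide whom to test next and whom to turn away. Tests cost the applicants time, and an applicant withdraws once his chance of an offer no longer justifies the effort. That chance depends on how the firm treats everyone else, so a promise that retains one applicant limits the promises available for the others.

The same difficulty arises in other settings:

- A crowdsourcing or ride-hailing platform has one task to assign per period, and workers leave if they expect too few good tasks.
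- A funder takes many projects through staged reviews but can finance only a few, and teams abandon proposals whose prospects are poor.

Zhang, Cheng, and Conitzer (2022a) introduced *planning with participation constraints* to model platforms and screening, and the problem with a single agent is now solvable in polynomial time (Zhang, Cheng, and Conitzer 2022b). But a single-agent model leaves out the scarcity of tasks and positions. With $k$ agents, the joint state space is exponential in $k$, the planner must track $k$ promises, and each agent has exponentially many constraints of his own. Without participation constraints, index policies avoid the joint state space (Gittins 1979; Weitzman 1979). We ask whether it can still be avoided when agents may leave.

The answer depends on what the agents see. Under *private monitoring*, an agent observes the states and actions of his own process, but neither the other agents nor a clock. Under *public monitoring*, he observes all states and actions.

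### 1.1 Our Results

Our main result concerns *pipelines* (Definition 1). While an agent is in contention, one action advances him through a Markov chain that may end in a hire. Every other action takes him out of contention. After he is hired or removed, an arbitrary acyclic MDP may follow, so the original single-agent problem is a special case. Our algorithms allow $K$ positions, or more generally any matroid whose expected rank is computable in polynomial time.

- *For pipelines under private monitoring, a randomized algorithm finds a policy that satisfies every participation constraint exactly and, with high probability, earns a $1-\varepsilon$ fraction of the optimum. Its running time is polynomial in $1/\varepsilon$ and the total size of the $k$ MDPs. Rewards may have either sign.*

The formal statement is Theorem 9. We first show that single-agent policies can be run together exactly when their conditional hiring probabilities satisfy a static system of inequalities (Theorem 4). This lets us give each agent a short *budget curve*, optimize each agent separately within his budget, and choose the budgets by concave maximization.

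Both approximation and privacy are needed, even for one position (Theorems 10 and 11).

- *For two pipelines under private monitoring, computing the optimal value is #P-hard.*
- *Under public monitoring, the optimal value has no fully polynomial randomized approximation scheme unless $\mathrm{NP}\subseteq\mathrm{BPP}$, even if each pipeline is a single test.*

Section 5 applies the scheme to screening many candidates with a fixed test sequence, and to discounted bandits with acyclic arms that may quit based on their own histories. The scheme does not cover a choice between hiring an agent now and testing him further. For that case we prove a weaker guarantee (Theorem 12).

- *For arbitrary acyclic MDPs, we can compute in polynomial time a policy that is feasible under public monitoring and earns a $1-1/e$ fraction of the private-monitoring optimum. With $K$ positions, we can also guarantee $1-1/\sqrt{2\pi K}$.*

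### 1.2 Related Work

For *participation constraints*, Zhang, Cheng, and Conitzer give an additive approximation scheme (2022a), an exact algorithm (2022b), and extensions to two-player games (2023). We use their exact algorithm as a subroutine. Value-set iteration handles several onward constraints, up to a small violation (Gan and Majumdar 2025; Gan and Mandal 2026). All of these methods take the full state space as input and condition on the full history.

Without participation constraints, our problem is essentially *Markovian search*, which index policies solve (Weitzman 1979; Dumitriu, Tetali, and Winkler 2003; Gupta et al. 2019). The closest work is by Aminian, Manshadi, and Niazadeh (2025), who add an explicit list of constraints on expected state visits. That framework can express our constraints once each chain is unfolded into its tree of histories. The unfolding is exponential: a sequence of $N$ pass/fail tests has $O(N^2)$ states but $2^N$ histories. Avoiding it is our main algorithmic contribution. If agents can be hired without inspection, exact optimization is NP-hard even without participation constraints (Fu, Li, and Liu 2023).

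The inequalities in Theorem 4 come from the theory of *reduced-form auctions* (Border 1991; Che, Kim, and Mierendorff 2013; Hart and Reny 2015), which underlies static multi-agent to single-agent reductions (Alaei et al. 2012; Cai, Daskalakis, and Weinberg 2012). Their sufficiency in our dynamic setting is closely related to the achievable region of Bertsimas and Niño-Mora (1996) and to the descending procedure of Kleinberg, Waggoner, and Weyl (2016). Gershkov and Szentes (2009) use the idea of hiding the order in which agents are approached.

Theorem 12 combines the single-agent algorithm with standard *ex ante relaxation and contention resolution* (Alaei 2014; Chekuri, Vondrák, and Zenklusen 2014). Bowers, Lindgren, and Waggoner (2025) and Chawla, Christou, and Dang (2025) give constant-factor guarantees for selection among MDPs without participation constraints.

## 2 Preliminaries

**Agents and local policies.** Each agent $i\in[k]$ has an acyclic MDP $M_i$ with at most $n$ states, including an initial and a terminal state. Transition probabilities $P$, principal's rewards $r_P$, and agent's rewards $r_A$ are rational. A *local history* lists the agent's states and actions, ending with his current state.

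A *local policy* $\pi$ for $M_i$ may use randomness and private memory. It is *feasible* if the agent's expected onward reward is nonnegative conditional on each local history of positive probability. We write $R(\pi)$ for the principal's expected total reward. The *occupancy vector* of $\pi$ gives the probability that each state-action pair is played.

We assume that the initial state has a *quit* action, which ends the process with zero rewards, and that every state admits a feasible policy. Both hold if quitting is always available. Mixtures of feasible policies are feasible.

**Joint policies and monitoring.** Some actions are *hires*, and each run of $M_i$ contains at most one. The set of hired agents must be independent in a given loopless matroid on $[k]$. A *joint policy* repeatedly chooses an agent and an action for him, using everything observed so far, until all agents are in their terminal states. Transitions are drawn independently. The *value* of the policy is the principal's expected total reward.

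The *marginal* $\pi_i$ of a joint policy chooses, at each local history, the conditional distribution of the next action played for $i$. Agent $i$'s run has the same law under the joint policy and under $\pi_i$. So the value is $\sum_i R(\pi_i)$.

A joint policy is feasible under *private monitoring* if all its marginals are feasible. Let $\mathrm{OPT}$ be the best value of such a policy. It is feasible under *public monitoring* if every agent's expected onward reward is nonnegative conditional on each joint history of positive probability. This requirement is stronger. Unless stated otherwise, monitoring is private.

**Definition 1 (Pipeline).** *An MDP is a pipeline if it has a set of contending states, including the initial state, each with one distinguished advance action, such that:*

1. *only advance actions can lead to contending states;*
2. *the hires are the advance actions at certain contending states, called final, and they lead only to non-contending states.*

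The *track* $\omega$ of a pipeline is the random sequence of states obtained by advancing until the state is final or non-contending. We may draw it in advance and reveal it as the agent is advanced. For a local policy $\pi$, define
$$y^\pi(\omega)=\Pr[\text{the agent is hired}\mid\omega].$$
We view $y^\pi$ as a random variable. Both $y^\pi$ and $R(\pi)$ are linear under mixing policies.

**Expected rank and upper tails.** For $x\in[0,1]^k$, let $F(x)$ be the expected rank of a set containing each $i$ independently with probability $x_i$. This function is multilinear and nondecreasing. The derivative $\partial_iF(x)$ is the probability that the other members of the set do not span $i$. We call the matroid *tractable* if $F$ is computable in polynomial time. Uniform, partition, and laminar matroids are tractable, by dynamic programming over the quotas.

For a bounded random variable $Y\ge0$ and $x\in[0,1]$, let
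$$G_Y(x)=\max\{\mathbb E[YZ]:0\le Z\le1,\ \mathbb E Z\le x\}=\min_{t\ge0}\big(tx+\mathbb E(Y-t)^+\big).$$
This is the contribution to $\mathbb EY$ of the top $x$ fraction of outcomes. It is concave and nondecreasing in $x$, and monotone and sublinear in $Y$. It does not increase when $Y$ is replaced by a conditional expectation. Also $\mathbb E(Y-t)^+=\max_x(G_Y(x)-tx)$ for $t\ge0$, so
$$G_Y\le G_{Y'}\iff \mathbb E(Y-t)^+\le\mathbb E(Y'-t)^+\ \text{ for all }t\ge0.\tag{1}$$

**Two algorithmic tools.** The first is column generation by the ellipsoid method.

**Fact 2** (Grötschel, Lovász, and Schrijver 1988, Chapter 6). *Let $\mathcal C$ be a set of rational vectors of polynomial bit length, with a polynomial-time oracle that maximizes any linear function over $\mathcal C$. In polynomial time, one can maximize a linear function over $\mathrm{conv}(\mathcal C)$ subject to a given list of linear constraints, and express the solution as a convex combination of oracle outputs.*

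The second is the algorithm of Zhang, Cheng, and Conitzer (2022b). We include a proof because we also need the occupancy vector.

**Lemma 3.** *Given an acyclic MDP in which every state admits a feasible policy, one can compute in polynomial time an optimal feasible policy with polynomially many memory states, together with its occupancy vector. The bit length of this vector has a polynomial bound that does not depend on $r_P$.*

*Proof.* Write $u_P,u_A$ for expected onward rewards. For $\lambda\ge0$, let $g_s(\lambda)$ be the maximum of $u_P+\lambda u_A$ over policies from $s$ that satisfy the constraints strictly after $s$. This function is convex and piecewise linear, and its last slope is nonnegative. Let $\lambda_s$ be its least minimizer and let $v_s=g_s(\lambda_s)$.

By linear programming duality, adding the constraint at $s$ changes the maximum to $\bar g_s(\lambda)=\min_{\mu\ge\lambda}g_s(\mu)=g_s(\max\{\lambda,\lambda_s\})$. Hence
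$$g_s(\lambda)=\max_a\Big(r_P(s,a)+\lambda r_A(s,a)+\sum_{s'}P(s,a,s')\,\bar g_{s'}(\lambda)\Big).\tag{2}$$

The policy stores a *tag* $\lambda^+$ or $\lambda^-$, standing for a number infinitesimally above or below $\lambda$. The initial tag is $0^+$. On entering $s$ with a tag below $\lambda_s$, the policy switches at random to $\lambda_s^-$ or $\lambda_s^+$, so that the expected one-sided derivative of $g_s$ is zero. It then plays an action attaining (2) at its current tag.

By backward induction, on entering $s$ with tag $\lambda^\pm$ we have $u_P+\lambda u_A=\bar g_s(\lambda)$, and $u_A$ is the corresponding one-sided derivative of $\bar g_s$. This derivative is nonnegative, so the policy is feasible and optimal. It uses at most $2n+1$ tags.

Let $D$ be a common denominator of $P$ and $r_A$. All slopes are multiples of $D^{-n}$ and have magnitude at most $n\max|r_A|$. So the switching probabilities have polynomial bit length independently of $r_P$. The same then holds for the occupancy vector, which a forward pass over states and tags computes.

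It remains to find $\lambda_s$. Each piece of $g_s$ has an intercept that is an affine combination of later values $v_{s'}$, and the coefficients have a common denominator of polynomial length. The number $\lambda_s$ is zero or the intersection of two pieces. Thus a common denominator of the numbers $\lambda_s,v_s$ gains only polynomially many bits per state. Working backward, we find each $\lambda_s$ exactly by bisection on the sign of the right derivative, evaluated through (2), followed by continued-fraction rounding. ∎

## 3 Computing Near-Optimal Policies for Many Agents

Throughout this section, every $M_i$ is a pipeline. We first determine which local policies can be run together. We then reduce the problem to choosing budgets, and finally optimize the budgets.

### 3.1 Running Local Policies Together

**Theorem 4.** *For pipelines and any matroid, local policies $\pi_1,\dots,\pi_k$ have the laws of the marginals of some joint policy if and only if*
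$$\sum_i G_{y^{\pi_i}}(x_i)\le F(x)\qquad\text{for all }x\in[0,1]^k.\tag{3}$$

Condition (3) mentions only hiring probabilities, yet it suffices to reproduce the law of each agent's entire run. This is why participation constraints are preserved exactly. The proof needs two lemmas.

**The static polytope.** Suppose each agent $i$ independently has *type* $j\in[d_i]$ with probability $m_{ij}>0$, and no type with the remaining probability. Let $c_{ij}=m_{i1}+\dots+m_{ij}$, with $c_{i0}=0$. Let $\mathcal Q$ be the set of vectors $q$ such that $q_{i1}\ge\dots\ge q_{id_i}\ge0$ for each $i$, and
$$\sum_i\sum_{j\le J_i}m_{ij}q_{ij}\le F(c_{1J_1},\dots,c_{kJ_k})\qquad\text{whenever }0\le J_i\le d_i.\tag{4}$$

An *order* $\sigma$ is a list of distinct pairs $(i,j)$ in which $(i,j)$ appears only after $(i,1),\dots,(i,j-1)$. Set $q^\sigma_{ij}=0$ if $(i,j)$ is not listed. Otherwise set $q^\sigma_{ij}=\partial_iF(x)$, where $x_l$ is the total mass of agent $l$'s pairs listed before $(i,j)$.

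The next lemma combines the greedy algorithm of Edmonds (1970) with the ironing of Myerson (1981).

**Lemma 5.** *$\mathcal Q$ is the convex hull of the vectors $q^\sigma$. For a tractable matroid, an order maximizing a given linear function of $q^\sigma$ can be found in polynomial time, together with $q^\sigma$.*

*Proof.* Scan $\sigma$, and select $i$ at $(i,j)$ if he has type $j$ and is not spanned by the agents already selected. Conditional on type $j$, he is selected with probability $q^\sigma_{ij}$. The selected set is independent, which gives (4). Spans only grow, so $q^\sigma_{ij}$ is nonincreasing in $j$. Hence $q^\sigma\in\mathcal Q$.

Now consider an objective $\sum w_{ij}m_{ij}q_{ij}$. For each $i$, take the least concave majorant of the points $(c_{ij},\sum_{l\le j}w_{il}m_{il})$, for $0\le j\le d_i$. Let $\bar w_{ij}$ be its slope on $[c_{i,j-1},c_{ij}]$, and call a maximal run of equal slopes a *block*. For $q\in\mathcal Q$, summation by parts and (4) give
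$$\sum w_{ij}m_{ij}q_{ij}\le\sum\bar w_{ij}m_{ij}q_{ij}\le\int_0^\infty\sum_{\bar w_{ij}>t}m_{ij}q_{ij}\,dt\le\int_0^\infty F(x(t))\,dt,$$
where $x_i(t)=\sum_{j:\bar w_{ij}>t}m_{ij}$.

Let $\sigma$ list the blocks of positive slope in nonincreasing order of slope, keeping each block contiguous. We check that all three inequalities are tight for $q^\sigma$. The first is tight because $q^\sigma$ is constant on blocks and the majorant touches the points at block ends. The second is tight because unlisted pairs have $q^\sigma_{ij}=0$. The third is tight because the sum over a prefix of $\sigma$ telescopes, by multilinearity. So $q^\sigma$ maximizes the objective over $\mathcal Q$. ∎

**Graded policies.** A *graded policy* is a local policy that maintains a *level*, initially $1$, from a finite set. At a contending state with level $\ell$, it chooses a new level $\ell'\in[0,\ell]$, possibly at random. If $\ell'<\ell$, it also chooses a *fallback* action other than advance. It then tosses a coin, advancing with probability $\ell'/\ell$ and otherwise playing the fallback. We call this a *step of level $\ell'$*.

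In the *dry run* of the policy, every coin with $\ell'>0$ is made to succeed. Let $Y$ be the level of the hire in the dry run, or $0$ if there is none. The coin probabilities telescope, so conditional on the dry run, the real run executes each advance with probability equal to its level. In particular,
$$y^\pi=\mathbb E[Y\mid\omega],\qquad \Pr[\text{hire at level }\ell]=\ell\cdot\Pr[Y=\ell].\tag{5}$$
Every local policy is equivalent to a graded one with $Y=y^\pi$: at history $h$, take $\ell'=\ell\cdot\Pr[\text{advance}\mid h]$.

**Overview of Algorithm 1.** The algorithm replaces an agent's coins by competition. He stops advancing when others fill the positions available to him, and a lottery over orders makes this happen with exactly the right probabilities.

Suppose graded policies satisfy
$$\sum_iG_{Y_i}(x_i)\le F(x)\qquad\text{for all }x\in[0,1]^k.\tag{6}$$
Let $\ell_{i1}>\dots>\ell_{id_i}$ be the positive values of $Y_i$, with probabilities $m_{ij}$. Since $\sum_{j\le J}m_{ij}\ell_{ij}=G_{Y_i}(c_{iJ})$, the vector $(\ell_{ij})$ lies in $\mathcal Q$. By Lemma 5, some lottery over orders satisfies $\mathbb E\,q^\sigma_{ij}=\ell_{ij}$.

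Intermediate steps may have other levels, so we assign every level a *class*. Put $\ell_{i0}=1$ and $\ell_{i,d_i+1}=0$, and draw one uniform $U_i\in[0,1)$ per agent. For $j\ge1$, level $\ell_{ij}$ has class $j$. Any other level $\ell$ lies in some interval $(\ell_{ij},\ell_{i,j-1}]$. It has class $j-1$ if $U_i<(\ell-\ell_{ij})/(\ell_{i,j-1}-\ell_{ij})$, and class $j$ otherwise. Classes never decrease along a run, and the class $\kappa$ of level $\ell$ satisfies $\mathbb E\,\ell_{i\kappa}=\ell$.

> **Algorithm 1: Running graded policies together.**
> Each contending agent has a *pending step*, which is the next step chosen by his policy.
>
> 1. Draw $\sigma$ from the lottery, and draw $U_1,\dots,U_k$.
> 2. Advance each agent as long as he has a pending step of class $0$.
> 3. For each $(i,j)$ in $\sigma$: if the hired agents do not span $i$, advance $i$ as long as he has a pending step of class $j$.
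> 4. Play the fallback of every agent still in contention. Finish each agent's run using his own policy.

**Lemma 6.** *Under (6), Algorithm 1 hires an independent set, and each agent's run has the same law as under his graded policy. For a tractable matroid, the lottery is computable in polynomial time from the laws of the $Y_i$.*

*Proof.* Draw the dry runs independently in advance, including the policies' private randomness. Give agent $i$ type $j\in[d_i]$ if $Y_i=\ell_{ij}$. His hire then has class $j$, so it can occur only when $(i,j)$ is scanned. If he is not spanned at that time, he was not spanned at any of his earlier pairs. All his earlier steps were therefore executed, and he is hired. By induction, the hired set is always a maximal independent subset of the agents whose type pairs have been scanned.

Fix $U_i$ and the dry run of $i$, and consider a step of class $j\in[d_i]$. Agent $i$'s type, if any, is at least $j$. By the same reasoning, the step is executed exactly when $(i,j)$ is listed and $i$ is not spanned by the other agents whose type pairs precede $(i,j)$. This event depends only on $\sigma$ and the others' types. Its probability is $\mathbb E\,q^\sigma_{ij}=\ell_{ij}$. Steps of class $0$ are always executed, and steps of class $d_i+1$ never are.

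Averaging over $U_i$, each advance is executed with probability equal to its level, conditional on the dry run. The executed advances form a prefix, so these probabilities determine the conditional law of their number. That law is the same as when the policy runs alone. The rest of the run follows the policy, which proves the first claim. The second follows from Lemma 5 and Fact 2. ∎

*Proof of Theorem 4.* Sufficiency is Lemma 6 with $Y_i=y^{\pi_i}$.

For necessity, draw the tracks independently in advance, and let $H$ be the hired set. Then $\Pr[i\in H\mid\omega_i]=y^{\pi_i}(\omega_i)$. Let $Z_i(\omega_i)$ attain $G_{y^{\pi_i}}(x_i)$. Form a set $T$ by including each $i$ with probability $Z_i(\omega_i)$, using fresh coins. The inclusions are independent and have probabilities at most $x_i$. Hence
$$\sum_iG_{y^{\pi_i}}(x_i)=\mathbb E|H\cap T|\le\mathbb E\,\mathrm{rank}(T)\le F(x).\qquad∎$$

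### 3.2 Dividing the Positions by Budgets

By Theorem 4, agents interact only through the curves $G_{y^{\pi_i}}$. These curves may have exponentially many pieces, so we bound them by short ones.

Fix $\varepsilon\in(0,1/4)$. Choose a grid $0=b_0<b_1<\dots<b_d=1$ with $b_{j+1}\le(1+\varepsilon)b_j$ for $j\ge1$. Take $b_1$ to be the $n$th power of the smallest positive transition probability, so every possible track has probability at least $b_1$. A grid of size polynomial in the input size and $1/\varepsilon$ suffices.

For $z_i\in\mathbb R^d_{\ge0}$, define the *budget curve* and its value:
$$B_{z_i}(x)=\sum_jz_{ij}\min\{x,b_j\},\qquad f_i(z_i)=\max\{R(\pi):\pi\text{ feasible for }M_i,\ G_{y^\pi}\le B_{z_i}\}.$$
Let $f(z)=\sum_if_i(z_i)$, and let
$$\mathcal Z=\Big\{z\ge0:\ \sum_iB_{z_i}(x_i)\le F(x)\text{ for all }x\in[0,1]^k\Big\}.$$

Both sides of the last inequality are affine in each $x_i$ between grid points, so it suffices to impose it on the grid. The substitution $q_{ij}=\sum_{l\ge j}z_{il}$ then identifies $\mathcal Z$ with $\mathcal Q$ for the masses $m_{ij}=b_j-b_{j-1}$. So Lemma 5 optimizes linear functions over $\mathcal Z$. Moreover, $\|z\|_1\le k$ on $\mathcal Z$, because $q_{i1}\le1$.

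Let $V$ be the sum of the $k$ single-agent optima, computed by Lemma 3. Running only the best agent shows that $\mathrm{OPT}\ge V/k$.

**Lemma 7.** *On the nonnegative orthant, $f$ is concave and nondecreasing, with values in $[0,V]$. Moreover, $\max_{\mathcal Z}f\ge\mathrm{OPT}/(1+\varepsilon)$.*

*Proof.* Concavity follows by mixing policies, since $G_Y$ is convex in $Y$ and $B_{z_i}$ is linear in $z_i$. Monotonicity and the upper bound are immediate, and quitting gives the lower bound.

Let $\pi_i$ be the marginals of an optimal joint policy, and write $G_i=G_{y^{\pi_i}}$. The linear interpolant of $G_i$ on the grid is concave, nondecreasing, and zero at $0$. It therefore equals $B_{z_i}$ for some $z_i\ge0$. Since $B_{z_i}\le G_i$, Theorem 4 gives $z\in\mathcal Z$.

On $[0,b_1]$, the curve $G_i$ is linear and equals $B_{z_i}$. For $x\in[b_j,b_{j+1}]$ with $j\ge1$, concavity gives $B_{z_i}(x)\ge G_i(b_j)\ge G_i(x)/(1+\varepsilon)$. So following $\pi_i$ with probability $1/(1+\varepsilon)$, and otherwise quitting, respects the budget. ∎

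We next evaluate $f_i$ without enumerating histories. The key is that rounding a level without bias leaves the probability of advancing unchanged. Rounding therefore has no effect on participation or on the principal's reward. It only uses slightly more budget.

**Lemma 8.** *Let $\delta,\eta\in(0,1)$ and suppose $z_{id}\ge\delta$. In time polynomial in $1/\eta$, $\log(1/\delta)$, and the sizes of $M_i$, $z_i$, and the grid, one can compute a feasible graded policy with $G_Y\le B_{z_i}$ and value in $[(1-\eta)f_i(z_i),\,f_i(z_i)]$. Its exact value and the law of $Y$ are also computed.*

*Proof.* Let $\rho=1+\eta/(4n)$, so $\rho^n\le1+\eta/2$. Let $\Lambda=\{1,\rho^{-1},\dots,\ell_{\min},0\}$, where $\ell_{\min}$ is the first power that is at most $\eta\delta/2$.

Build an MDP $M_i[\Lambda]$ by adding the current level to each contending state. An action there specifies a new level in $\Lambda$ and, if the level drops, a fallback. Its rewards and transitions average over the coin, whose outcome is recorded in the next state. This MDP has polynomial size, and every state admits a feasible policy. Its feasible policies are feasible graded policies for $M_i$.

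By (5), the law of $Y$ is an affine function of the occupancy vector. Also $B_{z_i}=G_Q$ for $Q=\sum_jz_{ij}\mathbf 1[U\le b_j]$, with $U$ uniform on $[0,1]$. By (1), the requirement $G_Y\le B_{z_i}$ becomes
$$\mathbb E(Y-t)^+\le\mathbb E(Q-t)^+\qquad\text{for all }t\in\Lambda\cup\mathrm{supp}(Q),$$
since these values of $t$ include all breakpoints. Lemma 3 and Fact 2 find the best feasible policy of $M_i[\Lambda]$ subject to these linear constraints. By (5) it satisfies $G_{y^\pi}\le G_Y$, so its value is at most $f_i(z_i)$.

For the lower bound, let $\pi^*$ attain $f_i(z_i)$. Let $\pi$ follow $\pi^*$ with probability $1-\eta$ and otherwise quit. We imitate $\pi$ in $M_i[\Lambda]$. Suppose the level is $\ell$ and $\pi$ advances with probability $\beta$ at the current history. Round $\beta\ell$ to a neighboring point $\ell'\in\Lambda$ with $\mathbb E\,\ell'=\beta\ell$. Then $\ell'\le\ell$, because $\ell\in\Lambda$. Draw the fallback from $\pi$'s conditional distribution on the other actions. Outside contention, follow $\pi$.

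Conditional on any history of $M_i[\Lambda]$, the future run in $M_i$ has exactly the law it has under $\pi$. So the imitation is feasible in $M_i[\Lambda]$ and has value $(1-\eta)f_i(z_i)$.

Let $\beta_1,\beta_2,\dots$ be the advance probabilities along the track. By induction, the level after $t$ steps is at most $\max\{\rho^t\beta_1\cdots\beta_t,\ \ell_{\min}\}$. Hence $Y\le\rho^n(1-\eta)y^{\pi^*}+\ell_{\min}$. Since $B_{z_i}(x)\ge\delta x$,
$$G_Y(x)\le(1+\eta/2)(1-\eta)B_{z_i}(x)+\tfrac{\eta\delta}{2}x\le B_{z_i}(x).\qquad∎$$

### 3.3 Optimizing the Budgets

It remains to maximize a concave function that we can evaluate only approximately. We smooth it, in the spirit of Flaxman, Kalai, and McMahan (2005), and apply the method of Frank and Wolfe (1956). If $V=0$, quitting everyone is optimal, so assume $V>0$. Set
$$\delta=\frac{\varepsilon}{3kd},\qquad\tau=\frac{\varepsilon V}{6k^2},\qquad\theta=\frac{\varepsilon\delta^2}{12k^3},\qquad T=\Big\lceil\frac{\ln(3k/\varepsilon)}{\theta}\Big\rceil.$$
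Let $\xi\in\mathbb R^{kd}$ have coordinates $\xi_r=\delta(1+U_r+U'_r)$, with all $U_r,U'_r$ independent and uniform on $[0,1]$. Define $\tilde f(z)=\mathbb Ef(z+\xi)$.

> **Algorithm 2: The approximation scheme.**
>
> 1. Set $z\leftarrow0$.
> 2. Repeat $T$ times: compute an estimate $g$ of $\nabla\tilde f(z)$ with error at most $\tau$ per coordinate; find $z'\in\mathcal Z$ maximizing $g\cdot z'$; set $z\leftarrow(1-\theta)z+\theta z'$.
> 3. Set $z^\circ\leftarrow(z+3\delta\mathbf 1)/(1+\varepsilon)$.
> 4. Apply Lemma 8 to each $z^\circ_i$ with $\eta=\varepsilon$. Combine the resulting policies by Algorithm 1.

**Theorem 9.** *Consider $k$ pipelines, a tractable matroid, and private monitoring. For any $\varepsilon,\zeta\in(0,1)$, a randomized algorithm outputs a joint policy and its exact value, in time polynomial in the input size, $1/\varepsilon$, and $\log(1/\zeta)$. The policy is always feasible and can be executed in expected polynomial time. With probability at least $1-\zeta$, its value is at least $(1-\varepsilon)\mathrm{OPT}$.*

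*Proof.* We show that Algorithm 2 achieves $(1-4\varepsilon)\mathrm{OPT}$. Rescaling $\varepsilon$ then gives the theorem.

*Feasibility.* Every iterate lies in $\mathcal Z$, whatever the estimates are. So does $\mathbf 1/(kd)$, because $\sum_ix_i/k\le\max_ix_i\le F(x)$. The point $z^\circ$ is a convex combination of $z$ and $\mathbf 1/(kd)$, and its coordinates are at least $\delta$. So Lemma 8 applies, and the policies in step 4 satisfy (6). By Lemma 6, the joint policy is feasible, with value at least $(1-\varepsilon)f(z^\circ)$.

*Gradients.* The function $\tilde f$ is concave, and $f(z)\le\tilde f(z)\le f(z+3\delta\mathbf 1)$. Integrating over $U_r$ gives
$$\partial_r\tilde f(z)=\delta^{-1}\,\mathbb E\big[f(z+\xi)|_{U_r=1}-f(z+\xi)|_{U_r=0}\big].\tag{7}$$
Doing the same with $U'_{r'}$ shows that $|\partial_r\partial_{r'}\tilde f|\le2V/\delta^2$.

We estimate (7) by sampling. Lemma 8 evaluates $f(z+\xi)$ within $\eta V$, and an inverse-polynomial $\eta$ suffices. Where all coordinates are at least $\delta$, Lemma 7 implies that $f$ is $(V/\delta)$-Lipschitz in each coordinate. So logarithmically many bits suffice for each uniform variable. Samples have magnitude at most $V/\delta$. By Hoeffding's inequality, polynomially many samples make all estimates accurate to $\tau$ with probability at least $1-\zeta$. Assume that they are.

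*Value.* Let $\Delta=\max_{\mathcal Z}\tilde f-\tilde f(z)$. By concavity and the choice of $z'$, we have $\nabla\tilde f(z)\cdot(z'-z)\ge\Delta-2k\tau$. Since $\|z'-z\|_1\le2k$, Taylor's theorem shows that the gap after the iteration is at most
$$(1-\theta)\Delta+2k\tau\theta+4k^2V\theta^2/\delta^2.$$
After $T$ iterations, therefore,
$$\Delta\le Ve^{-\theta T}+2k\tau+4k^2V\theta/\delta^2\le\varepsilon V/k\le\varepsilon\,\mathrm{OPT}.$$
Finally, concavity, $f(0)\ge0$, and Lemma 7 give
$$f(z^\circ)\ge\frac{f(z+3\delta\mathbf 1)}{1+\varepsilon}\ge\frac{\tilde f(z)}{1+\varepsilon}\ge\frac1{1+\varepsilon}\Big(\frac1{1+\varepsilon}-\varepsilon\Big)\mathrm{OPT}\ge(1-3\varepsilon)\mathrm{OPT}.\qquad∎$$

## 4 The Need for Approximation and Privacy

Both constructions below have one position and allow quitting in every state.

### 4.1 Exact Optimization

**Theorem 10.** *For two pipelines and one position under private monitoring, computing $\mathrm{OPT}$ is #P-hard. This holds even if additive error $2^{-b}$ is allowed, with $b$ given in unary.*

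*Proof.* We reduce from counting perfect matchings (Valiant 1979). Take a graph with edges $1,\dots,N$ and no isolated vertices. Assign distinct small primes to the vertices, and let $n_e$ be the product of the primes at the ends of edge $e$.

Agent 1 passes through $N$ stages. Stage $e$ begins in one of two equally likely *pay* states, labeled by $\rho_e\in\{1,1/n_e\}$. Advancing there gives the agent $-\rho_e$ and the principal $e\rho_e+1$, and leads to a *refund* state. Advancing from the refund state gives the agent $1$ and the principal $-e-1$, and starts the next stage. The last refund state is final, and there the principal's reward is $-N$ instead. A zero-reward advance from the initial state starts stage 1.

Fix a feasible local policy. Let $X_e$ and $Z_e$ be the probabilities, given the track, that the pay and refund advances of stage $e$ are executed. Put $Z_0=1$ and $D_e=Z_e-\rho_eX_e$. Participation at the pay states says that
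$$S_e:=\mathbb E\Big[\sum_{l\ge e}D_l\ \Big|\ \rho_1,\dots,\rho_e\Big]\ge0.$$
Collecting terms, the principal's reward is $1-L$, where
$$L=\sum_e\mathbb ES_e+\sum_e\mathbb E[Z_{e-1}-X_e],$$
and every term is nonnegative.

With $S_{N+1}=0$, we have $D_e=S_e-\mathbb E[S_{e+1}\mid\rho_1,\dots,\rho_e]$. Also $|Z_e-\rho_eZ_{e-1}|\le|D_e|+Z_{e-1}-X_e$. Writing $y=Z_N$ and $y^*=\prod_e\rho_e$, and summing over stages, we obtain
$$\mathbb E|y-y^*|\le2L.\tag{8}$$
Advancing with probability $\rho_e$ at refund state $e$, and surely elsewhere, is feasible and gives $L=0$ and $y=y^*$.

Agent 2 reaches a final state in one step with probability $1-t$, where $t\in(0,1)$. Hiring him gives the principal $1/2$, and all other rewards in his MDP are zero. Here $F(x)=1-(1-x_1)(1-x_2)$, and it suffices to check (3) at $x_2=1-t$. By Theorem 4, his largest possible hiring probability is
$$1-t-\max_x(G_y(x)-tx)=1-t-\mathbb E(y-t)^+.$$
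By (8), moving $y$ away from $y^*$ gains at most $L$ from agent 2 and loses $L$ from agent 1. Hence
$$\mathrm{OPT}=1+\tfrac12\big(1-t-h(t)\big),\qquad h(t)=\mathbb E(y^*-t)^+.$$

Let $t_0$ be the reciprocal of the product of all the primes. Then $y^*=t_0$ exactly when the edges with $\rho_e\ne1$ form a perfect matching. Put $\Delta=1/(2\prod_en_e)$. Both $t_0$ and all values of $y^*$ are multiples of $2\Delta$, so
$$h(t_0-\Delta)-2h(t_0)+h(t_0+\Delta)=\Delta\cdot2^{-N}\cdot\#\{\text{perfect matchings}\}.$$
Three values of $\mathrm{OPT}$, each to polynomially many bits, determine the count. ∎

### 4.2 Public Monitoring

An agent who has seen a strong rival must still be given a reason to take his test. The order of testing therefore has a cost, and this cost can encode an ordering problem.

**Theorem 11.** *Consider public monitoring with one position and pipelines consisting of a single test. The optimal value has no fully polynomial approximation scheme unless $\mathrm P=\mathrm{NP}$, and no randomized one unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

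*Proof.* We reduce from minimum feedback arc set (Karp 1972). Given a loopless digraph on $[k]$, let $A_{ji}=1$ if $(i,j)$ is an arc and $A_{ji}=0$ otherwise. With $D=k^2+1$, it is NP-hard to compute
$$C=\min_{\text{orderings of }[k]}\ \sum_{j\text{ before }i}(D+A_{ji}).$$

*Construction.* Let $\alpha_i=(k+1-i)^{-2}$ and $H_j(i)=(D+A_{ji})/\alpha_i$ for $i\in[k]$, with $H_j(k+1)=H_j(k+2)=0$. Define $w_j(1)=1$, and
$$w_j(v)=H_j(v-1)-2H_j(v)+H_j(v+1)\qquad\text{for }2\le v\le k+1.$$
All these weights are at least $1$: for $2\le v\le k$ they are at least $2D-2k^2$, and $w_j(k+1)\ge D$. Summation by parts gives
$$\sum_vw_j(v)(v-i)^+=H_j(i)\qquad\text{for }i\in[k].$$
Put $W=k^2(D+1)+1$, so that $\sum_vw_j(v)\le W$ and $C\le W/2$. Let $p=1/(10kW^2)$ and $\mu=kpW=1/(10W)$.

Testing agent $j$ gives the principal $1$ and costs the agent $p\alpha_j/2$. With probability $p\,w_j(v)$, it reveals a value $v_j=v\in[k+1]$ and leads to a final state. Otherwise $v_j=0$ and his process ends. A part of the outcome $v_j=j$, of probability $p\alpha_j$, is a separate *special* state. Hiring him gives the principal $v_j$. It gives the agent $1$ in the special state and $0$ otherwise. The probability that any agent has a positive value is at most $\mu$.

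Draw all values in advance. Define the *regret* of a run as the number of untested agents, plus $\max_jv_j$, minus the value hired. The value of a policy is $k+\mathbb E\max_jv_j$ minus its expected regret, and $\mathbb E\max_jv_j$ is computable in polynomial time.

*Upper bound on regret.* Test everyone in an ordering that attains $C$. If the last agent with a positive value is special, hire him with probability $\beta=1/(2(1-\mu))$. In all remaining cases, hire an agent of highest positive value, if there is one.

At any joint history before his test, agent $i$ expects at least $-p\alpha_i/2+p\alpha_i(1-\mu)\beta=0$. After the test, his rewards are nonnegative. So the policy is feasible. Its expected regret is at most
$$\beta\sum_{j\text{ before }i}p\alpha_i\cdot pH_j(i)=\frac{p^2C}{2(1-\mu)}.$$

*Lower bound on regret.* Take any feasible policy, and condition on a joint history that ends with the first positive test result, say $v$. Let $\tau_i$ be the conditional probability that an untested agent $i$ is tested later. His participation constraint forces him to be special and hired with conditional probability at least $\tau_ip\alpha_i/2$. These events are disjoint across agents. Since $pk\le1$, the conditional regret is at least
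$$\sum_{i\text{ untested}}\Big(1-\tau_i+\tau_i\frac{p\alpha_i}2(v-i)^+\Big)\ge\sum_{i\text{ untested}}\frac{p\alpha_i}2(v-i)^+.$$

Charge the right side to each run through this history. If a run has no positive test result, charge it the number of untested agents. Expected regret is at least expected charge.

Now fix the principal's random bits, and consider the sequence of agents she tests while all results are zero. If it omits an agent, the expected charge is at least $1-\mu$. Otherwise it is an ordering, and each agent in it is reached with probability at least $1-\mu$. The expected charge is then at least $(1-\mu)\sum_{j\text{ before }i}p^2\alpha_iH_j(i)/2$. In both cases it is at least $(1-\mu)p^2C/2$.

Since $\mu C\le1/20$, the optimal expected regret multiplied by $2/p^2$ is within $1/10$ of $C$. The optimal value is at most $3k$. So approximating it with relative error $p^2/(30k)$, which is inverse polynomial, determines $C$. ∎

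## 5 Applications: Screening and Task Assignment

### 5.1 Screening Many Candidates

In the screening model of Zhang, Cheng, and Conitzer (2022a), a candidate's state is his number of passes and failures, and he bears the cost of each test. Suppose $k$ candidates, with different priors and costs, compete for $K$ positions. If rejection is allowed at any time but hiring requires all $N$ tests, each candidate is a pipeline with $O(N^2)$ states. Under private monitoring, Theorem 9 gives a near-optimal policy in time polynomial in $k$, $N$, $1/\varepsilon$, and the bit length of the parameters.

If the firm may also hire early, the MDPs are no longer pipelines, and Theorem 9 does not apply. The following result does.

**Theorem 12.** *For arbitrary acyclic MDPs as in Section 2 and a tractable matroid, one can compute in polynomial time a policy that is feasible under public monitoring and has value at least $c\cdot\mathrm{OPT}$, where $c=1-1/e$. For $K$ positions, one can also take $c=1-1/\sqrt{2\pi K}$.*

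*Proof.* Maximize $\sum_iR(\pi_i)$ over feasible local policies whose hiring probabilities $p_i$ form a convex combination of indicator vectors of independent sets. The optimum is at least $\mathrm{OPT}$. Fact 2 solves this program, using Lemma 3 and the matroid greedy algorithm as the oracle.

Every $x$ in the matroid polytope satisfies $F(x)\ge c\sum_ix_i$ (Calinescu et al. 2007; Yan 2011). Give each agent with $p_i>0$ a single type of mass $p_i$. Applying the inequality to the restrictions of $p$ to subsets shows that $(c,\dots,c)\in\mathcal Q$. By Lemma 5 and Fact 2, we can find the largest $c'\le1$ with $(c',\dots,c')\in\mathcal Q$, and a lottery over orders that realizes it. Then $c'\ge c$.

Draw an order and scan it. If the hired agents do not span $i$, run $\pi_i$ to completion with fresh randomness. Run the policy of each agent with $p_i=0$ with probability $c'$. Quit all other agents.

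Each $\pi_i$ is run with probability $c'$, independently of its own outcome, which gives the claimed value. At any joint history, an agent's onward reward is an average of zero and of onward rewards under $\pi_i$. So the policy is feasible under public monitoring. ∎

For these matroids, privacy therefore raises the principal's optimal value by a factor of at most $e/(e-1)$.

### 5.2 Assigning Tasks to Workers Who May Leave

Consider a multi-armed bandit whose arms are workers. Each is an acyclic Markov chain that moves, and pays rewards to him and to the principal, only when he is assigned a task. In each period the principal assigns one task or stops forever. Everyone has the same rational discount factor $\gamma\in(0,1)$.

Call a policy feasible if no worker gains from a quitting rule that depends only on his own sequence of states. Equivalently, for each of his histories $h$, the expected discounted reward he collects after $h$ is nonnegative, where we count zero if $h$ does not occur.

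**Corollary 13.** *The guarantees of Theorem 9 hold for this bandit problem, with any number of workers.*

*Proof.* Turn each worker into a pipeline, with one position in total. Each nonterminal state of his chain has a quit action and an advance action. Advancing pays the rewards and follows the chain with probability $\gamma$. Otherwise it leads to a final state whose only action is a zero-reward hire ending his process.

A bandit policy defines a joint policy: follow it until it stops or someone reaches a final state, hire that worker if there is one, and quit the rest. The $t$th assignment is then weighted by $\gamma^{t-1}$. So the value and each participation constraint match their discounted counterparts.

Conversely, consider the policy produced by Algorithm 1. The level cannot drop at a final state, since there is no fallback. So the hire has the same class as the preceding step and follows it at once. No worker is advanced after a hire. Running Algorithm 1 and always reporting that no final state was reached therefore defines a bandit policy with the same value and constraints. ∎

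## 6 Future Directions

Private monitoring assumes that agents learn nothing from how long they wait. Timing can leak information (Jakobsen, Sørensen, and Conitzer 2016), and the complexity of planning when agents see a clock but not each other remains open. Theorem 11 also leaves room for an approximation scheme under public monitoring that is polynomial for each fixed $\varepsilon$. Finally, can Theorem 9 be derandomized, and can the factor $1-1/e$ be improved for screening with early hiring?
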